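# Tight Bounds for Sampling Motifs from the Posterior under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs motif samplers [LAB+93, LNL95] are meant to draw an alignment of DNA sequences from a Bayesian posterior. They have no efficient worst-case guarantee, and a simplified version is known to mix exponentially slowly on some inputs. We ask how much time this sampling problem requires, by any method.

We answer the question for motifs of width $k$ in sequences of total length $N$, with a uniform background and a fixed symmetric Dirichlet prior. With one site per sequence, every input can be sampled to inverse-polynomial variation distance in time $2^{O(k\log k)}N^{1+\eta}$, for any fixed $\eta>0$. With any number of non-overlapping sites at fixed prior odds, the time is $2^{O(k^2)}N^{1+\eta}$. Under the randomized Exponential Time Hypothesis (ETH), the exponents $k\log k$ and $k^2$ are optimal up to constant factors, even if any polynomial in $N$ is allowed. Under that hypothesis, the worst-case costs over widths $k=O(\log N)$ are $N^{\Theta(\log\log N)}$ and $N^{\Theta(\log N)}$. The same bounds hold for approximating the marginal likelihood.

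## 1 Introduction

### 1.1 Motif Sampling

A transcription factor binds to short, similar pieces of DNA called *sites*. Given sequences thought to contain such sites, we would like to locate them and to know how certain the answer is. The standard approach is to sample from a posterior distribution.

The input consists of a width $k$ and $n$ sequences over $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, each of length at least $k$, with total length $N\ge2$. A *window* is a stretch of $k$ consecutive positions in one sequence. A *weight matrix* $\theta$ gives a distribution $\theta_j$ over letters for each column $j\in[k]$. A window $x$ with letters $w_1\cdots w_k$ has likelihood ratio

$$r_x(\theta)=\prod_{j=1}^k4\theta_{j,w_j}$$

against the uniform background. We consider the two standard models.

- In the *single-site model* [LAB+93], an alignment $X$ consists of one window from each sequence. Its weight is $\prod_{x\in X}r_x(\theta)$.
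- In the *multi-site model* [LNL95], an alignment $X$ is any set of pairwise disjoint windows. Its weight is $\prod_{x\in X}\zeta r_x(\theta)$, where $\zeta\in(0,1]$ is the prior odds of a site.

The columns of $\theta$ have independent Dirichlet$(\alpha,\alpha,\alpha,\alpha)$ priors. The *posterior* $\pi(X)$ is proportional to the expected weight of $X$ under this prior. We call its normalizing constant $Z$ the *marginal likelihood*. Up to an explicit factor, $Z$ is the Bayes factor for the presence of a motif. Throughout, $\alpha>0$ and $\zeta$ are fixed rationals, and implied constants may depend on them.

### 1.2 Markov Chains for Motifs

It is easy to sample $X$ given $\theta$, and $\theta$ given $X$. Gibbs samplers alternate these steps, or integrate out $\theta$ and move one site at a time. Either kind can be trapped near a poor motif.

Peikert [Pei04] asked for motif samplers with provable running time and output quality. For a score $f$ with values in $[0,1]$, he analyzed a Metropolis chain with stationary distribution proportional to $\lambda^{f(X)}$, and bounded its mixing time by $\lambda^2$ times a polynomial. As he observed, polynomially large $\lambda$ need not favor good motifs. The posterior corresponds to a much larger value, about $\lambda=4^{nk}$ for the information content score.

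### 1.3 Prior Work

Woodard and Rosenthal [WR13] studied a simplified multi-site model in which sites may occupy only a fixed set of disjoint windows. They proved that its Gibbs sampler can mix exponentially slowly when the data contain several motifs, and they proposed motif discovery as a test case for better samplers. Tempering-type methods such as [KZW06] have been applied to it experimentally.

The posterior can be computed by dynamic programming over letter counts in time $N^{O(k)}$. Lin, Sturmfels and Xu [LSX09] develop such expansions for mixture models. We know of no better general bound for either motif model. The sampler of Koehler, Lee and Risteski [KLR22] for low-rank Ising models similarly has the rank in the exponent of the input size. Approximation schemes for optimizing motif scores [LMW02] do not sample the posterior.

Our tools have several sources. Passing from a zero-free region to a polynomial approximation of a logarithm is the idea behind Barvinok's method [Bar16]. Recurrences obtained by integrating by parts underlie the holonomic gradient method [NNN+11, HT16]. Starting such a computation from a diagonal polynomial, to obtain a singly exponential bound, is analogous to Lauder's method for counting points over finite fields [Lau04].

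One of our lower bounds starts from a problem of Lokshtanov, Marx and Saurabh [LMS18]. The other passes through Euclidean norm maximization over zonotopes, whose parameterized hardness was recently established by several groups (see the account in [FGHS26]). We prove the particular version that we need.

### 1.4 Our Approach

The table summarizes Theorems 6, 11 and 13. The upper bounds hold on every input, for variation distance $\epsilon$. The lower bounds assume randomized ETH, and hold for variation distance $1/4$ on inputs with $k=\Theta(\log N)$.

| Model | Achievable time | Impossible time |
|---|---|---|
| Single-site | $N\,(k\log(N/\epsilon))^{O(k)}$ | $2^{o(k\log k)}N^{O(1)}$ |
| Multi-site | $N\,(2^k\log(N/\epsilon))^{O(k)}$ | $2^{o(k^2)}N^{O(1)}$ |

The forms in the abstract follow from $(\ln N)^a\le(a/\eta)^aN^\eta$.

The algorithms have three steps. We show that the likelihood has no complex zeros near the real parameters, in a region whose width does not depend on $N$. The log-posterior is then close to a polynomial $P$ of low degree. Finally, we integrate $e^P$ by a linear recurrence, which is unaffected by the number and shape of the modes. This also yields a rapidly mixing modification of the Gibbs sampler, and a sampler for Peikert's distribution with the information content score at exponentially large $\lambda$.

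The two lower bounds have different causes. In the single-site model, Euler tours in de Bruijn graphs let us impose multilinear equations on $\theta$, and such equations can encode permutations. In the multi-site model, a long row of sites can shift together between two phases, which creates very sharp creases in the log-likelihood. The simplification in [WR13] removes these shifts, and the simplified model satisfies the smaller upper bound. Thus overlapping windows account for the gap between the two rows.

## 2 The Details

### 2.1 Background

**Basic definitions.** We write $\log$ for the binary logarithm and take $0<\epsilon<1/2$. Running times count bit operations.

Let $c(X)_{j,a}$ be the number of windows of $X$ with letter $a$ in column $j$. In either model the weight of $X$ is a monomial $a_X\theta^{c(X)}$ of degree at most $N$, with $a_X>0$. Put

$$\Lambda(\theta)=\sum_Xa_X\theta^{c(X)},\qquad Z=\mathbb E\,\Lambda(\theta),\qquad\pi(X)=\frac{a_X\,\mathbb E\,\theta^{c(X)}}{Z},$$

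where expectations are over the prior. The posterior of $\theta$ has density $\Lambda/Z$ with respect to the prior. Given $\theta$, the alignment $X$ has probability $a_X\theta^{c(X)}/\Lambda(\theta)$.

More generally, let $\Theta$ be a product of probability simplices of positive dimension, and let $\Lambda$ be a polynomial in their coordinates with nonnegative coefficients. We call $\Lambda$ *$\delta$-stable* if $\Lambda(\theta e^\xi)\ne0$ whenever $\theta\in\Theta$ has positive coordinates and $\xi$ is a complex vector with $\|\xi\|_\infty\le\delta$. Here $\theta e^\xi$ is formed coordinatewise.

**Interpolation.** The *Bernstein ellipse* of $[-B,B]$ with parameter $\varrho>1$ has foci $\pm B$ and semiaxes $B(\varrho\pm\varrho^{-1})/2$.

**Proposition 1** ([Tre13, Theorems 8.2 and 15.2]). *If $F$ is analytic and bounded by $H$ inside this ellipse, then its degree-$D$ Chebyshev interpolant has error at most $4H\varrho^{-D}/(\varrho-1)$ on $[-B,B]$. The interpolation operator has norm at most $1+\ln(D+1)$ in the supremum norm.*

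**Hardness.** Randomized ETH, a form of the hypothesis of [IP01], says that no bounded-error algorithm decides 3SAT on $v$ variables in time $2^{o(v)}$. The following problem is called Bipartite Permutation Independent Set in [LMS18]. The reductions given there also apply to bounded-error algorithms, after amplification.

**Proposition 2** ([LMS18, Theorem 2.11]). *Under randomized ETH, no bounded-error algorithm running in time $2^{o(q\log q)}$ can decide, given $\mathcal F\subseteq[q]^4$, whether there are permutations $\sigma,\sigma'$ of $[q]$ with $(a,\sigma(a),b,\sigma'(b))\notin\mathcal F$ for all $a,b$.*

### 2.2 A Useful Integral

We will need to integrate $e^P$, where $P$ has $d$ variables and low degree but takes values as large as $H\approx N$. A grid would use $H^{\Omega(d)}$ points. The next result takes the dimension out of the exponent of $H$.

**Proposition 3.** *Let $P$ be a polynomial in $d$ variables of total degree less than $M$, where $M\ge2$. Suppose its coefficients are $\tau$-bit integers divided by a common $\tau$-bit denominator, and $|P|\le H$ on $[0,1]^d$ for a given integer $1\le H\le2^\tau$. Then $\ln\int_{[0,1]^d}e^P$ can be computed deterministically, within $2^{-\tau}$, in time $H\,M^{O(d)}\tau^{O(1)}$.*

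*Proof.* We insert a nearly constant weight that makes the moments of $P$ satisfy a short recurrence. Let $\eta=2^{-\tau-2}/d$ and $\rho(y)=\exp(\eta\sum_iy_i^M/M)$. Replacing $e^P$ by $e^P\rho$ changes the logarithm of the integral by at most $2^{-\tau-2}$. For a polynomial $g$, define

$$\mu_j(g)=\frac1{j!}\int_{[0,1]^d}gP^j\rho.$$

For $j\ge1$ we have

$$\mu_j(g)=\mu_{j-1}(gP)/j.\tag{1}$$

Next, take a monomial $y^\beta$ with $\beta_i\ge1$, and let $h=y^\beta(1-y_i)$. Since $h$ vanishes when $y_i\in\{0,1\}$, we have $\int\partial_i(hP^j\rho)=0$. Expanding the derivative gives

$$\mu_j(y^\beta y_i^M)=\mu_j(y^\beta y_i^{M-1})+\eta^{-1}\mu_j(\partial_ih)+\eta^{-1}\mu_{j-1}(h\,\partial_iP).\tag{2}$$

Every polynomial on the right has total degree less than $|\beta|+M$.

Let $R=(d+1)M$, and let $v_j$ list $\mu_j(g)$ for all monomials $g$ of degree at most $R$. This vector has $K=\binom{R+d}{d}\le(e(2M+1))^d$ entries. If every exponent of $g$ is at most $M$, then $gP$ has degree at most $R$, and we apply (1). Otherwise we apply (2). Together these give

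$$v_j=Uv_j+(V+W/j)v_{j-1}$$

for explicit matrices $U,V,W$ that do not depend on $j$. The matrix $U$ refers each monomial only to monomials of smaller degree, so $U^{R+1}=0$. Therefore

$$v_j=(I+U+\cdots+U^R)(V+W/j)\,v_{j-1}.\tag{3}$$

Let $T=8H+\tau+4$. The sum $\sum_{j\le T}P^j/j!$ differs from $e^P$ by at most

$$e^H\left(\frac{eH}{T+1}\right)^{T+1}\le e^{H-T}\le2^{-\tau-4}e^P.$$

It therefore suffices to compute $\sum_{j\le T}\mu_j(1)$. We append this running sum to $v_j$ as one more coordinate.

For $j\le T$, the matrix in (3) can be written over a common denominator using integers of $b=(dM\tau)^{O(1)}$ bits. Multiply the $T$ augmented matrices exactly in a balanced binary tree, using fast integer multiplication. Up to logarithmic factors, each level costs $O(K^3Tb)$. This expresses the desired sum as a linear form in $v_0$, with coefficients of magnitude $2^{O(Tb)}$.

The sum is at least $e^{-H}/2$, so $O(Tb)$ bits of $v_0$ suffice. Each entry of $v_0$ is a product of $d$ numbers of the form

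$$\int_0^1y^ae^{\eta y^M/M}\,dy=\sum_{l\ge0}\frac{(\eta/M)^l}{l!\,(a+Ml+1)}.$$

We need $O(Tb)$ terms of each series. The ratio of consecutive terms is a rational number with $O(\tau+\log(RTb))$ bits, so the same balanced multiplication sums them within the stated time. (This is the standard method of binary splitting [BZ10].) □

### 2.3 A General Sampler

We now show that stability alone gives an efficient sampler. No assumption is made about the modes of the posterior.

**Theorem 4.** *Let $\Theta$ be a product of simplices of total dimension $d$, with independent symmetric Dirichlet$(\alpha)$ priors. Let $\Lambda$ have nonnegative coefficients and degree at most $N$, where $N\ge2$, and be $\delta$-stable for a given $0<\delta\le1$. Suppose $\ln\Lambda$ can be evaluated within $2^{-\tau}$, at any positive rational vector of bit length at most $\tau$, in time $S\tau^{O(1)}$. Then in time*

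$$(N+S)\left(\frac{d\log(N/\epsilon)}{\delta}\right)^{O(d)}$$

*we can do each of the following.*

1. *Compute $\ln\mathbb E\,\Lambda$ deterministically, within $\epsilon$.*
2. *Output a random vector $\tilde\theta$ that can be coupled to a posterior sample $\theta$ so that, with probability at least $1-\epsilon$, every coordinate satisfies $|\ln(\tilde\theta_a/\theta_a)|\le\epsilon/N$.*

*Proof.* It suffices to achieve errors $O(\epsilon)$. We change coordinates, restrict to a box, approximate the log-density by a polynomial, and apply Proposition 3.

**Coordinates.** On each simplex write $\theta_a=e^{y_a}/\sum_be^{y_b}$, with the last $y_b$ fixed at zero. This identifies the interior of $\Theta$ with $\mathbb R^d$. The prior density of $y$ is $\prod_a\theta_a^\alpha$ times an explicit ratio of Gamma values. Hence the posterior density $\pi(y)$ is proportional to $e^{F(y)}$, where

$$F(y)=\ln\frac{\Lambda(\theta(y))}{\Lambda(\theta(0))}+\alpha\sum_a\ln\frac{\theta_a(y)}{\theta_a(0)}.$$

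Each $\ln\theta_a$ is $2$-Lipschitz in the supremum norm. Since $\Lambda$ has nonnegative coefficients, $F$ is $O(N+d)$-Lipschitz.

**Restriction to a box.** Expanding $\Lambda$ into monomials writes the posterior as a mixture of products of Dirichlet distributions. In each component, a coordinate $\theta_a$ has a Beta$(s,t-s)$ distribution with $s\ge\alpha$ and $t=O(N+d)$. In that component,

$$\mathbb E\,\theta_a^{-\alpha/2}=\frac{\Gamma(s-\alpha/2)\,\Gamma(t)}{\Gamma(s)\,\Gamma(t-\alpha/2)}=O\big((N+d)^{\alpha/2}\big).$$

By Markov's inequality and a union bound, there is an integer $B=O(\log(Nd/\epsilon))$ such that all $\theta_a\ge e^{-B}$ with probability at least $1-\epsilon$. Thus *every component* gives mass at least $1-\epsilon$ to $Q=[-B,B]^d$.

**Approximation.** Fix a positive $\theta\in\Theta$. By stability, $\ln(\Lambda(\theta e^\xi)/\Lambda(\theta))$ has an analytic branch on $\|\xi\|_\infty\le\delta$ that vanishes at zero. Its real part is at most $\delta N$. The Borel–Carathéodory inequality, applied on complex lines through zero, bounds its modulus by $2\delta N$ when $\|\xi\|_\infty\le\delta/2$.

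Now let $y$ be complex, with $\|\operatorname{Im}y\|_\infty\le\delta/6$. The ratio $\sum_be^{y_b}/\sum_be^{\operatorname{Re}y_b}$ is an average of numbers $e^{i\phi}$ with $|\phi|\le\delta/6$, so its logarithm has modulus at most $\delta/3$. It follows that $\theta(y)=\theta(\operatorname{Re}y)e^\xi$ with $\|\xi\|_\infty\le\delta/2$. Hence $F$ extends analytically to this convex region. Where also $\|\operatorname{Re}y\|_\infty\le2B$, it is bounded by some $H=O(B(N+d))$.

Interpolate $F$ on $Q$ with degree $D$ in each variable. Apply Proposition 1 to one variable at a time, with $\varrho=1+\delta/(7B)$. The total error is at most

$$d\,(1+\ln(D+1))^{d-1}\cdot\frac{4H\varrho^{-D}}{\varrho-1}.$$

This is below $\epsilon/2$ when $D$ is a sufficiently large fixed power of $d\log(N/\epsilon)/\delta$, rounded up. Evaluating $F$ at the $(D+1)^d$ nodes with $(dD)^{O(1)}$ bits of precision gives a polynomial $P$ with $|P-F|\le\epsilon$ on $Q$. Its total degree is at most $dD$, and its coefficients are dyadic with $(dD)^{O(1)}$ bits.

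**Integration and sampling.** After an affine change of variables, Proposition 3 computes $\ln\int_Qe^P$. Restoring the normalizing factors proves the first claim.

For the second, bisect $Q$ repeatedly until reaching a cell whose sides are at most $\epsilon/(N+d)$. This takes $J=O(d\log(Nd/\epsilon))$ steps. At each step, use Proposition 3 to choose a half with probability approximately proportional to its integral of $e^P$. We can use dyadic probabilities of $O(\log(J/\epsilon))$ bits such that each half receives at least $1-\epsilon/J$ times its exact probability.

Let $\tilde\pi$ be the density of a uniform point in the chosen cell. Since $F$ varies by $O(\epsilon)$ on a cell,

$$\tilde\pi(y)\ge(1-O(\epsilon))\,\pi(y)\qquad\text{for all }y\in Q.\tag{4}$$

Thus $\tilde\pi$ and $\pi$ are within variation distance $O(\epsilon)$. Each $\ln\theta_a$ varies by $O(\epsilon/N)$ on a cell, so we output a rational approximation to $\theta$ at the cell's center. We have used $(D+1)^d$ evaluations of $\ln\Lambda$ and $O(J)$ applications of Proposition 3, which gives the stated time. □

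### 2.4 Applying the Sampler to Motifs

It remains to prove stability. In the multi-site model, the likelihood of a long sequence need not factor, and we use a coupling argument.

**Proposition 5.** *A product of nonzero polynomials, each with nonnegative coefficients and degree at most $\Delta$, is $(1/\Delta)$-stable. In particular, the single-site likelihood is $(1/k)$-stable. The multi-site likelihood is $\delta$-stable for an explicit $\delta=2^{-O(k)}$.*

*Proof.* If $\|\xi\|_\infty\le1/\Delta$, every monomial of degree at most $\Delta$ has argument in $[-1,1]$ at $\theta e^\xi$. Each factor therefore has positive real part, which proves the first two claims.

For the multi-site model, it suffices to treat one sequence. Let $z_t=\zeta r_x(\theta)\le4^k$ be the weight of the window $x$ ending at position $t$, with $z_t=0$ for $t<k$. After perturbation this becomes $z_te^{\xi_t}$, where $|\xi_t|\le k\delta$.

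Let $Y_{s,t}$ be the total unperturbed weight of alignments inside $(s,t]$. Put $Y_t=Y_{0,t}$, and let $Y_t'$ be its perturbed version. Both are $1$ for $t\le0$. We have

$$Y_t=Y_{t-1}+z_tY_{t-k}.\tag{5}$$

Replacing the weights in each alignment one at a time, from left to right, gives

$$Y_t'=Y_t+\sum_{s=1}^tY'_{s-k}\,(e^{\xi_s}-1)z_s\,Y_{s,t}.$$

Write $R_t=Y_t'/Y_t$. Let $p_t(s)=Y_{s-k}z_sY_{s,t}/Y_t$ be the probability that a random alignment of $(0,t]$ has a window ending at $s$, and set $p_t(s)=0$ for $s>t$. Then

$$R_t=1+\sum_{s=1}^t(e^{\xi_s}-1)\,p_t(s)\,R_{s-k}.\tag{6}$$

We first compare $p_t$ with $p_{t-1}$. By (5), a random alignment is generated by a walk from right to left that moves $k$ positions when it selects a window, and one position otherwise. A walk from $t\ge u\ge0$ visits $u$ unless a selected window contains both $u$ and $u+1$. There are fewer than $k$ such windows. Deleting the offending one shows that $Y_t\le(1+k4^k)Y_uY_{u,t}$. So the walk visits $u$ with probability at least $(1+k4^k)^{-1}$.

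Put $\kappa=(1+k4^k)^{-2}$ and $\omega=\kappa/k$. Run walks from $t$ and $t-1$ independently until both visit the same checkpoint among $t-k,t-2k,\ldots$, and run them together afterward. When a walk first reaches or passes a checkpoint, it has not passed the next one. Each checkpoint therefore joins the walks with conditional probability at least $\kappa$. Hence

$$|p_t(s)-p_{t-1}(s)|\le(1-\kappa)^{\lfloor(t-s)/k\rfloor}\le2e^{-\omega(t-s)}.$$

Set $\delta=\omega^2/(128k)$. We prove by induction that $|R_t-R_{t-1}|\le(\omega/4)|R_{t-1}|$. The claim at earlier indices gives, for $s\le t$,

$$|R_{s-k}|\le e^{\omega(t-s+k)/2}|R_{t-1}|\le2e^{\omega(t-s)/2}|R_{t-1}|.$$

Subtract consecutive instances of (6) and use $|e^{\xi_s}-1|\le2k\delta$. We get

$$|R_t-R_{t-1}|\le8k\delta\,|R_{t-1}|\sum_{g\ge0}e^{-\omega g/2}\le\frac{32k\delta}{\omega}|R_{t-1}|=\frac\omega4|R_{t-1}|.$$

Since $R_0=1$, no $R_t$ vanishes. □

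**Theorem 6.** *On every input, we can sample an alignment within variation distance $\epsilon$ of $\pi$, and compute $\ln Z$ deterministically within $\epsilon$. The time is $N(k\log(N/\epsilon))^{O(k)}$ in the single-site model and $N(2^k\log(N/\epsilon))^{O(k)}$ in the multi-site model.*

*Proof.* Apply Theorem 4 with $d=3k$ and the values of $\delta$ from Proposition 5. We can evaluate $\Lambda$, directly or by (5), with $O(Nk)$ additions and multiplications of nonnegative numbers. Floating-point arithmetic therefore gives $S=N(k\log(2N))^{O(1)}$.

Given $\tilde\theta$, sample $X$ in proportion to its weight. In the single-site model, choose each window independently. In the multi-site model, use the walk above. When the coupling of Theorem 4 succeeds, the probabilities of $X$ under $\tilde\theta$ and $\theta$ agree within a factor $e^{2\epsilon}$. Rescaling $\epsilon$ finishes the proof. □

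Theorem 4 and the first part of Proposition 5 apply equally to independent observations from discrete mixtures and Bayesian networks with hidden variables. In particular, the likelihood in the simplified model of [WR13] is a product of polynomials of degree at most $k$. With symmetric priors, that model satisfies the single-site bound, whether its background is known or unknown.

We can also obtain a Markov chain whose stationary distribution is exactly $\pi$. Fix a constant $\epsilon$ small enough that the factor in (4), and the mass of $Q$ in every component, are at least $0.9$. From state $X$:

1. Draw $y$ from its conditional distribution given $X$.
2. Draw $y'\sim\tilde\pi$, and replace $y$ by $y'$ with probability $\min\{1,\pi(y')\tilde\pi(y)/(\pi(y)\tilde\pi(y'))\}$.
3. Draw a new alignment given $y$.

This is the two-step Gibbs sampler with one added independence Metropolis move [Tie94]. Granting exact real arithmetic and Dirichlet variates, a step costs as much as a constant number of runs of our sampler.

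**Corollary 7.** *In either model, this chain has stationary distribution $\pi$. From every initial state, its variation distance from $\pi$ after $t$ steps is at most $0.3^t$.*

*Proof.* The second step preserves the posterior of $y$, so the chain preserves $\pi$. The first step lands in $Q$ with probability at least $0.9$. From $y\in Q$, the density of an accepted move to $y'\in Q$ is

$$\pi(y')\min\{\tilde\pi(y')/\pi(y'),\ \tilde\pi(y)/\pi(y)\}\ge0.9\,\pi(y').$$

Finally, $\int_Q\pi(y')\Pr[X'\mid y']\,dy'=\pi(X')\Pr[Q\mid X']\ge0.9\,\pi(X')$. So every transition to $X'$ has probability at least $0.7\,\pi(X')$, which implies the bound. □

We next return to the distribution in [Pei04]. For a single-site alignment with counts $c$, the normalized information content is

$$f(X)=\frac1{k\ln4}\sum_{j,a}\frac{c_{j,a}}n\ln\frac{4c_{j,a}}n\in[0,1].$$

**Corollary 8.** *Let $\gamma$ be a positive integer and $\lambda=4^{\gamma nk}$. The distribution proportional to $\lambda^{f(X)}$ can be sampled within variation distance $\epsilon$ in time $N(\gamma k\log(N/\epsilon))^{O(k)}$.*

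*Proof.* Repeat the proof of Theorem 6 with $r_x^\gamma$ in place of $r_x$ and with $\alpha=1/2$. The likelihood has degree at most $\gamma N$ and is $1/(\gamma k)$-stable. We obtain samples from the distribution proportional to $\prod_{j,a}\Gamma(\gamma c_{j,a}+1/2)$.

Since $\sum c_{j,a}=nk$, the target is proportional to $\prod_{j,a}(\gamma c_{j,a}/e)^{\gamma c_{j,a}}$. By Stirling's formula, $\Gamma(t+1/2)/(t/e)^t$ lies between two positive constants for all integers $t\ge0$, with $0^0=1$. Rejection sampling therefore accepts with probability at least $2^{-O(k)}$. It suffices to generate proposals with error $\epsilon2^{-O(k)}$. □

### 2.5 Quality of the Output

A posterior sample always describes a nearly optimal motif, with high probability. Let $\Lambda^*=\max_\theta\Lambda(\theta)$. Let $\hat\theta(X)$ be the matrix of letter frequencies in $X$, taken to be uniform if $X$ is empty.

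**Proposition 9.** *In either model, $Z\le\Lambda^*\le N^{O(k)}Z$. Moreover, for $X\sim\pi$ and every $g>0$,*

$$\Pr\big[\ln\Lambda(\hat\theta(X))\le\ln\Lambda^*-g\big]\le N^{O(k)}e^{-g}.$$

*Proof.* Let $\theta^*$ be a maximizer. Consider the matrices $(1-1/N)\theta^*+\theta'/N$, where $\theta'$ is a weight matrix with all entries at least $1/8$. They form a set of volume $N^{-O(k)}$ on which every entry is at least $1/(8N)$, so their prior mass is at least $N^{-O(k)}$. On this set, $\Lambda\ge(1-1/N)^N\Lambda^*\ge\Lambda^*/4$. This proves the first claim.

For a count matrix $c$, the monomial $\theta^c$ is maximized at the corresponding frequency matrix $\hat\theta$. Hence

$$\Pr[c(X)=c]\le\frac1Z\sum_{X:\,c(X)=c}a_X\hat\theta^{\,c}\le\frac{\Lambda(\hat\theta)}Z.$$

There are at most $(N+1)^{4k}$ count matrices, and a union bound gives the second claim. □

This proposition also turns samplers into decision procedures. Call a reduction *separating* if it produces, in time $2^{O(k)}$, an input with $N=2^{\Theta(k)}$ and a number $t$ such that

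- $\ln\Lambda^*\ge t+k^3$ for yes-instances, and
- $\ln\Lambda^*\le t-k^3$ for no-instances.

Given a sampler with variation distance at most $1/4$, draw $X$ and compare $\ln\Lambda(\hat\theta(X))$ with $t$. Since $k\log N=O(k^2)$, this is correct with probability at least $3/4-o(1)$. An estimate of $\ln Z$ within $1$ also decides the instance. We now give a separating reduction for each model, always assuming that the instance is sufficiently large.

### 2.6 A Lower Bound for the Single-Site Model

Let $\chi(\mathtt A)=\chi(\mathtt G)=1$ and $\chi(\mathtt C)=\chi(\mathtt T)=-1$. Put $u_j=\sum_a\chi(a)\theta_{j,a}$, so that $u$ ranges over $[-1,1]^k$. The windows of a sequence overlap, so we cannot choose them freely. The next construction confines this restriction to the first and last columns.

**Proposition 10.** *Let $k\ge3$ and let $C$ be a positive integer. Let $g(u_2,\ldots,u_{k-1})$ be multilinear, with integer values of magnitude less than $C$ on $\{\pm1\}^{k-2}$. In time polynomial in $C4^k$, we can construct a sequence of length $C4^k+k-1$ whose windows satisfy*

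$$\sum_xr_x(\theta)=4^k\big(C+u_1u_k\,g(u_2,\ldots,u_{k-1})\big).$$

*Proof.* Form a directed multigraph on the words of length $k-1$. For each word $w$ of length $k$, put

$$C+\chi(w_1)\chi(w_k)\,g(\chi(w_2),\ldots,\chi(w_{k-1}))\ge1$$

edges from its prefix to its suffix. The graph is strongly connected. Since $\chi$ sums to zero, every in-degree and out-degree is $4C$. An Euler tour spells a sequence in which each $w$ occurs with the stated multiplicity.

The sum $\sum_xr_x(\theta)$ is $4^k$ times the expected multiplicity of a word whose letters are drawn independently from the columns of $\theta$. Multilinearity gives the formula. □

**Theorem 11.** *Assume randomized ETH. In the single-site model, no algorithm running in time $2^{o(k\log k)}N^{O(1)}$ can sample within variation distance $1/4$ of $\pi$, or estimate $\ln Z$ within $1$ with bounded error. This holds even for sequences of equal length and $k=\Theta(\log N)$.*

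*Proof.* We reduce from Proposition 2. First we express the instance by multilinear equations, then we show that approximate solutions suffice, and finally we turn the equations into sequences.

Let $k=2q+2$, and rename $u_2,\ldots,u_{k-1}$ as $p_1,\ldots,p_q,p_1',\ldots,p_q'$. Put $\nu_t=t/q$. Our system consists of the polynomials

$$G_t=\prod_a(\nu_t-p_a),\qquad G_t'=\prod_b(\nu_t-p_b')\qquad(t\in[q]),$$

together with

$$G_{a,s,b,t}=\prod_{a'\ne a}(\nu_s-p_{a'})\prod_{b'\ne b}(\nu_t-p'_{b'})\qquad((a,s,b,t)\in\mathcal F).$$

All are multilinear and bounded by $4^q$ on $[-1,1]^{2q}$. If $\sigma,\sigma'$ solve the instance, they all vanish at $p_a=\nu_{\sigma(a)}$, $p_b'=\nu_{\sigma'(b)}$.

Conversely, suppose they all have magnitude at most $2^{-8q}$ at some real point. Let $D_t=\prod_{s\ne t}(\nu_t-\nu_s)$. Then

$$|D_t|=\frac{(t-1)!\,(q-t)!}{q^{q-1}}\ge\frac{(q-1)!}{(2q)^{q-1}}\ge6^{-q}.$$

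By partial fractions,

$$\frac{\prod_a(y-p_a)}{\prod_t(y-\nu_t)}=1+\sum_t\frac{G_t}{D_t(y-\nu_t)}.$$

At $y=\nu_s\pm1/(4q)$, the sum has magnitude at most $4q^26^q2^{-8q}<1$, so the ratio is positive. Its denominator changes sign between these two points, and hence so does its numerator. Each of these $q$ disjoint intervals therefore contains exactly one $p_a$. This defines a permutation $\sigma$ with $|p_a-\nu_{\sigma(a)}|<1/(4q)$. We define $\sigma'$ in the same way.

If $\sigma(a)=s$, then $\prod_{a'\ne a}|\nu_s-p_{a'}|\ge(3/4)^{q-1}|D_s|\ge8^{-q}$. A forbidden quadruple realized by $\sigma,\sigma'$ would thus give $|G_{a,s,b,t}|\ge64^{-q}>2^{-8q}$. So $\sigma,\sigma'$ solve the instance.

Now put $C=2^{12q+1}$. For each polynomial $G$ of the system, round the values of $2^{10q}G$ on $\{\pm1\}^{2q}$ to the nearest integers, and let $g$ be their multilinear extension. Then $|g|\le C/2$ and $|g-2^{10q}G|\le1/2$ throughout the cube. Use Proposition 10 to construct one sequence for $g$ and one for $-g$. Construct one further sequence for the constant polynomial $C/2$.

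Take $C^2$ copies of every sequence. The likelihood is an explicit constant times $\Phi^{C^2}$, where

$$\Phi=\frac{2+u_1u_k}{3}\prod_g\left(1-\frac{(u_1u_k\,g)^2}{C^2}\right).$$

Every factor lies in $(0,1]$.

For a yes-instance, take $u_1=u_k=1$ and a common zero of the system. Each of the at most $q^4+2q$ polynomials $g$ has magnitude at most $1/2$ there, so $C^2\ln\Phi\ge-2q^4$.

For a no-instance, at every point some $g$ has magnitude at least $4^q-1/2\ge2^{q+1}$. If $u_1u_k\le1/2$, then $\Phi\le5/6$. Otherwise $\Phi\le1-4^q/C^2$. In both cases $C^2\ln\Phi\le-4^q$.

The gap is exponential in $k$, and $N=2^{\Theta(k)}$, so the reduction is separating. An algorithm as in the statement would solve the instance in time $2^{o(q\log q)}$. □

### 2.7 A Lower Bound for the Multi-Site Model

Here we must store about $k$ bits in each of about $k$ columns. We start from the problem of finding the longest signed sum of given vectors.

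**Proposition 12.** *Given a 3SAT formula on $q^2$ variables, we can construct in time $2^{O(q)}$ an integer $t_0$ and nonzero vectors $v_1,\ldots,v_m\in\mathbb Z^{q+1}$, with $\sum_i\|v_i\|_1\le2^{O(q)}$, such that the formula is satisfiable if and only if*

$$\mathrm{OPT}:=\max_{\text{signs}}\Big\|\sum_i\pm v_i\Big\|_2^2\ge t_0.$$

*Proof.* Encode an assignment in the binary digits of $y\in\{0,\ldots,2^q-1\}^q$. We use constraints $\langle a,y\rangle\in S$, where $a$ is an integer vector and $S$ is a finite nonempty set of integers. For each coordinate, include $y_i\in\{0,\ldots,2^q-1\}$.

A clause involves distinct coordinates $i_1,\ldots,i_r$ with $r\le3$. For $a=\sum_l2^{q(l-1)}e_{i_l}$, the value $\langle a,y\rangle$ determines these coordinates. So the clause is also one such constraint.

Next, add vacuous constraints with $S=\mathbb Z\cap[-2^{q+1},2^{q+1}]$. Copies of $a=e_i\pm e_j$ cancel the off-diagonal entries of $\sum aa^{\mathsf T}$, and copies of $a=e_i$ equalize its diagonal. After $2^{O(q)}$ additions, $\sum aa^{\mathsf T}=WI$ for a positive integer $W$.

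For real $y$, define

$$\Delta(y)=\sum_{(a,S)}\operatorname{dist}(\langle a,y\rangle,S)^2,\qquad\gamma=2^{-4q-4}.$$

If the formula is satisfiable, then $\min\Delta=0$. If $\Delta(y)<\gamma$, then rounding $y$ moves each coordinate by less than $2^{-2q-2}$, and each $\langle a,y\rangle$ by less than $1/2$. The rounded vector then satisfies every constraint. Thus $\min\Delta\ge\gamma$ for an unsatisfiable formula.

For $S=\{\nu_1<\cdots<\nu_r\}$, put $\ell_i(p)=2\nu_ip-\nu_i^2$. The sequence $\ell_i(p)$ is unimodal in $i$, so

$$2p^2-2\operatorname{dist}(p,S)^2=2\max_i\ell_i(p)=\ell_1(p)+\ell_r(p)+\sum_{i<r}|\ell_{i+1}(p)-\ell_i(p)|.$$

Summing over constraints gives $2W\|y\|_2^2-2\Delta(y)=h(y,1)$. Here $h$ is an integer linear form in $q+1$ variables plus a sum of absolute values of such forms. Let $A=2^{O(q)}$ be the sum of the magnitudes of all their coefficients.

We now replace the constant $1$ by a variable. Put $\Xi=A/\gamma$ and

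$$J(y,y_0)=h(y,y_0/\Xi)-2W\|y\|_2^2-2W(y_0-\Xi)^2.$$

Then $J(y,\Xi)=-2\Delta(y)$, while for every $s$,

$$J(y,\Xi+s)\le-2\Delta(y)+\gamma|s|-2Ws^2\le-2\Delta(y)+\gamma.$$

So $\max J\ge0$ exactly when the formula is satisfiable.

Writing $\tilde y=(y,y_0)$, we have

$$\Xi J+2W\Xi^3=\langle v_1,\tilde y\rangle+\sum_{i\ge2}|\langle v_i,\tilde y\rangle|-2W\Xi\|\tilde y\|_2^2$$

for integer vectors $v_i$ of total length $2^{O(q)}$. The maximum of the right side is $\mathrm{OPT}/(8W\Xi)$. Take $t_0=16W^2\Xi^4$ and discard any zero vectors. □

**Theorem 13.** *Assume randomized ETH. In the multi-site model, with any number of input sequences, no algorithm running in time $2^{o(k^2)}N^{O(1)}$ can sample within variation distance $1/4$ of $\pi$, or estimate $\ln Z$ within $1$ with bounded error. This holds even when $k=\Theta(\log N)$.*

*Proof.* We reduce from Proposition 12. Many short sequences will hold $\theta$ near a reference matrix and supply a quadratic penalty. One long sequence for each $v_i$ will supply the absolute value of a linear form.

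**The construction.** Put $d=q+1$. Let $V$ be the least power of two that is at least $4^d$ and at least $\sum_i\|v_i\|_1$. Then $V=2^{\Theta(q)}$, $m\le V$, and $\mathrm{OPT}\le V^2$. Set

$$h=10\log V,\qquad k=2h,\qquad L=V^8,\qquad n_0=V^{12}.$$

Note that $4^k=V^{40}$.

For $b\in\{\pm1\}^d$, define a *block* $\mathsf B(b)$ of length $h$. Its first $h-d$ letters form a *marker*, with $\mathtt C$ at positions $2,4,\ldots,2^{11}$ and $\mathtt A$ elsewhere. Its last $d$ letters are *data*. They spell $b$, using $\mathtt G$ for $+1$ and $\mathtt T$ for $-1$. The input has two kinds of sequences.

- *Anchors.* Take $n_0/4^d$ copies of each word $\mathsf B(b)\mathsf B(b')$.
- *Rows.* For each $v=v_i$, choose $c_1,\ldots,c_{L+1}\in\{\pm1\}^d$ such that $\|c_1+\cdots+c_l-lv/V\|_\infty\le1$ for every $l$. This can be done greedily in each coordinate, since $\|v/V\|_\infty\le1$. Take the sequence
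$$\mathsf B(c_1)\mathsf B(-c_1)\cdots\mathsf B(c_L)\mathsf B(-c_L)\mathsf B(c_{L+1}).$$

The total length is $N=\Theta(kV^{12})=2^{\Theta(k)}$.

**Locating the maximizer.** Let $\theta^0$ put all its mass on the marker letter in each marker column, and be uniform on $\{\mathtt G,\mathtt T\}$ in each data column. At $\theta^0$, every anchor window has weight $z_0=\zeta4^{k-d}\ge\zeta V^{39}$. Put $\rho=V^{-5/2}$. Call $\theta$ *close* if

$$\sum_a\Big(\sqrt{\theta_{j,a}}-\sqrt{\theta^0_{j,a}}\Big)^2\le\rho\qquad\text{for every }j.$$

We claim that every maximizer of $\Lambda$ is close. A sequence of length $l$ contributes a factor between $1$ and $8^l$ to $\Lambda$. So the rows contribute between $0$ and $O(kV^9)$ to $\ln\Lambda$.

An anchor whose window has weight $z$ contributes $\ln(1+z)\le2\ln(1+\sqrt z)$. The average of $\sqrt z$ over the anchors is $\beta\sqrt{z_0}$, where

$$\beta=\prod_j\sum_a\sqrt{\theta_{j,a}\theta^0_{j,a}}.$$

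By Jensen's inequality,

$$\ln\Lambda(\theta)\le n_0\ln z_0+2n_0\ln(\beta+z_0^{-1/2})+O(kV^9).$$

Since $\ln\Lambda(\theta^0)\ge n_0\ln z_0$, a maximizer has $\beta\ge1-O(k/V^3)$. Each factor of $\beta$ is at most one, so each satisfies this lower bound too. The sum in the definition of closeness equals $2$ minus twice the corresponding factor. This proves the claim.

**The anchors.** From now on, let $\theta$ be close. In a marker column $j$, let $\mu_j$ be the probability of the marker letter. In a data column, write the probabilities of $\mathtt G$ and $\mathtt T$ as $\mu_je^{\pm y_j}/(2\cosh y_j)$. Collect the exponents from the two halves into $y,y'\in\mathbb R^d$. Closeness gives $1-\rho\le\mu_j\le1$, and all entries of $y,y'$ are $O(\sqrt\rho)$. In particular, $\|y\|_1+\|y'\|_1=o(1)$.

The window $\mathsf B(b)\mathsf B(b')$ has weight $z\exp(\langle b,y\rangle+\langle b',y'\rangle)$, where $z=z_0e^{-E}$ and

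$$E=\sum_{j=1}^k\ln\frac1{\mu_j}+\sum_{j=1}^d(\ln\cosh y_j+\ln\cosh y_j')=O(k\rho).$$

The exponents average to zero over the anchors, and $n_0/z=o(1)$. So the anchors contribute $n_0\ln z+O(1)$ to $\ln\Lambda$.

**The rows.** Call a window *aligned* if it consists of two whole blocks. The nonzero differences among $2,4,\ldots,2^{11}$ are distinct modulo $h$. In each half of an unaligned window, at most one of the eleven columns that expect $\mathtt C$ therefore receives it. Each wrong letter in such a column has probability at most $\rho$, so the window has weight at most $4^k\rho^{20}=V^{-10}$. A row has at most $V^9$ windows. Allowing unaligned windows thus multiplies its total weight by at most $(1+V^{-10})^{V^9}\le2$.

Put $p=(y-y')/2$, and consider the row for $v$. A run of $l$ abutting aligned windows consists entirely of windows $\mathsf B(c_t)\mathsf B(-c_t)$, or entirely of windows $\mathsf B(-c_t)\mathsf B(c_{t+1})$. Any $l$ consecutive vectors $c_t$ sum to $lv/V$, up to an error of at most $2$ in each coordinate. The weight of the run is therefore within a factor $e$ of

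$$z^l\exp\big(\pm2l\langle v,p\rangle/V\big),$$

with the plus sign in the first case and the minus sign in the second.

The row has one run of $L$ windows with each sign. Its total weight is thus at least $e^{-1}z^L\exp(2L|\langle v,p\rangle|/V)$.

For an upper bound, a set of $L-j$ disjoint aligned windows is determined by its $2j+1$ uncovered blocks, and it splits into at most $2j+2$ runs. So the total weight is at most

$$2z^Le^{2L|\langle v,p\rangle|/V}\sum_{j\ge0}(3L)^{2j+1}e^{2j+2}z^{-j}=O(L)\,z^Le^{2L|\langle v,p\rangle|/V},$$

because $L^2/z=o(1)$. With $n_1=n_0+mL$, we conclude that every close $\theta$ satisfies

$$\ln\Lambda(\theta)=n_1\ln z_0-n_1E+\frac{2L}V\sum_i|\langle v_i,p\rangle|+O(V\log V).\tag{7}$$

**The gap.** Since $\ln\cosh$ is even and convex,

$$E\ge2\sum_j\ln\cosh p_j\ge(1-O(\rho))\|p\|_2^2.$$

In the other direction, taking all $\mu_j=1$ and $y=-y'=p$ gives $E\le\|p\|_2^2$. Furthermore,

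$$\max_p\Big(\frac{2L}V\sum_i|\langle v_i,p\rangle|-n_1\|p\|_2^2\Big)=U\cdot\mathrm{OPT},\qquad U=\frac{L^2}{V^2n_1}\in[V^2/2,\,V^2].$$

This maximum is attained with $\|p\|_2\le L/n_1\le V^{-4}$, where the corresponding matrix is close. Since $\rho\,U\cdot\mathrm{OPT}\le V^{3/2}$, equation (7) gives

$$\ln\Lambda^*=n_1\ln z_0+U\cdot\mathrm{OPT}+O(V^{3/2}).$$

The value $\mathrm{OPT}$ is an integer. The cases $\mathrm{OPT}\ge t_0$ and $\mathrm{OPT}\le t_0-1$ therefore put $\ln\Lambda^*$ on opposite sides of $n_1\ln z_0+U(t_0-1/2)$, at distance $\Omega(V^2)$. So the reduction is separating. As $k=\Theta(q)$, an algorithm as in the statement would decide 3SAT on $q^2$ variables in time $2^{o(q^2)}$. □

## 3 Further Work

The constants in our exponents are large, and we do not claim that the algorithms are practical. The chain of Corollary 7 does nearly all its work in one global move. We do not know whether a chain with simple local moves, perhaps combined with tempering, can attain the same bounds.

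Our hard inputs are also far from biological data. The single-site instances contain every word of length $k$, and the multi-site instances use many short sequences together with long, nearly periodic ones. It would be useful to have a checkable condition on the input under which time $2^{O(k)}N^{O(1)}$ suffices. We also have not shown that the $2^{\Omega(k^2)}$ bound holds for one long sequence.

Finally, the multi-site upper bound uses the fact that window weights are at most $2^{O(k)}$. This can fail if the background or the site odds are also unknown. We leave open whether that version can be sampled in time $g(k)N^{O(1)}$ for any function $g$.

## References

[Bar16] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[BZ10] R. Brent and P. Zimmermann. *Modern Computer Arithmetic*. Cambridge University Press, 2010.

[FGHS26] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, version of September 2026.

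[HT16] J. Hayakawa and A. Takemura. Estimation of exponential-polynomial distribution by holonomic gradient descent. *Communications in Statistics: Theory and Methods*, 45, 2016.

[IP01] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[KLR22] F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *Conference on Learning Theory*, 2022.

[KZW06] S. Kou, Q. Zhou, and W. Wong. Equi-energy sampler with applications in statistical inference and statistical mechanics. *Annals of Statistics*, 34:1581–1619, 2006.

[LAB+93] C. Lawrence, S. Altschul, M. Boguski, J. Liu, A. Neuwald, and J. Wootton. Detecting subtle sequence signals: A Gibbs sampling strategy for multiple alignment. *Science*, 262:208–214, 1993.

[Lau04] A. Lauder. Counting solutions to equations in many variables over finite fields. *Foundations of Computational Mathematics*, 4:221–267, 2004.

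[LMS18] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47:675–702, 2018. Theorem numbering follows arXiv:1902.08723.

[LMW02] M. Li, B. Ma, and L. Wang. Finding similar regions in many sequences. *Journal of Computer and System Sciences*, 65:73–96, 2002.

[LNL95] J. Liu, A. Neuwald, and C. Lawrence. Bayesian models for multiple local sequence alignment and Gibbs sampling strategies. *Journal of the American Statistical Association*, 90:1156–1170, 1995.

[LSX09] S. Lin, B. Sturmfels, and Z. Xu. Marginal likelihood integrals for mixtures of independence models. *Journal of Machine Learning Research*, 10:1611–1631, 2009.

[NNN+11] H. Nakayama, K. Nishiyama, M. Noro, K. Ohara, T. Sei, N. Takayama, and A. Takemura. Holonomic gradient descent and its application to the Fisher–Bingham integral. *Advances in Applied Mathematics*, 47:639–658, 2011.

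[Pei04] C. Peikert. Sampling good motifs with Markov chains. Manuscript, 2004.

[Tie94] L. Tierney. Markov chains for exploring posterior distributions. *Annals of Statistics*, 22:1701–1728, 1994.

[Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[WR13] D. Woodard and J. Rosenthal. Convergence rate of Markov chain methods for genomic motif discovery. *Annals of Statistics*, 41:91–124, 2013.
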